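# All Worst-case Off-policy Guarantees for Deterministic Policies in Contextual Bandits, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy learning from $n$ i.i.d. contextual bandit records, with a known logging policy, rewards in $[0,1]$, and finite context and action sets of any size. A guarantee assigns to each deterministic policy a bound on the regret against it, valid for all reward distributions. For every context distribution and logging policy, we determine which guarantees are attainable, up to a factor $O(\log n)$ and an additive $1/n$. The answer is a packing condition involving clipped importance weights. The same condition determines how accurately all value differences can be estimated at once, and what can be guaranteed against optimal policies alone.

We then show that one family of pessimistic learners, which runs the SWITCH estimator at all dyadic thresholds, matches every other learner. Given any learner as a black box, we construct a member of this family that uses $3n$ records and does not know the context distribution. Under arbitrary rewards, its regret against each deterministic policy is at most $O(\log n)$ times the original learner's worst regret on problems where that policy is optimal, plus $O(1/n)$. The constructions are not computationally efficient. The logarithm in the characterization is necessary, and for stochastic policies the equivalence of learning and evaluation fails.

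## 1 Introduction

A contextual bandit log records, for each visitor to a system, a context, the action that was taken and the resulting reward. A recommendation service, for example, knows how each user responded to the item shown, but not to the other items. *Off-policy evaluation* uses such a log to estimate the value of a new policy. Usually there are many candidates, and the purpose of evaluating them is to choose one. This is *off-policy learning*.

For a single candidate the problem is well understood. Wang, Agarwal and Dudík [18] fix the context distribution, the logging policy and the target policy, and take the worst case over rewards. They show that importance weighting is minimax for large samples and rich context spaces. They also introduce SWITCH, which uses a reward model wherever the importance weight exceeds a threshold. Ma et al. [13] prove that an estimator of this kind is minimax at every sample size in multi-armed bandits.

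With many candidates, the standard approach is *pessimism*: maximize a lower confidence bound on the value [17, 12, 7, 5, 16]. The resulting guarantee is a function of the policy one competes against, and it is smaller for policies that are simple and well covered by the log. Different penalties, thresholds and priors give different functions, and these are generally incomparable.

Existing optimality results concern particular guarantees. Pessimism is minimax, or nearly so, on classes defined by a coverage coefficient [15, 7, 10]. In multi-armed bandits it is optimal for one weighted minimax criterion, although instance optimality is impossible [19]. Recent work characterizes the minimax risk over a given reward class [4] and relates different learning objectives [3]. These results leave a broader question open: *what is the whole set of attainable guarantees, and can a learner attain one that is out of reach of evaluation followed by pessimism?* Such frontiers have been studied for online learning with finitely many arms [8, 9]. To our knowledge, none was known for contextual off-policy learning.

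We answer the question for deterministic comparison policies, bounded rewards and a known logging policy. No overlap is assumed.

1. We characterize the attainable guarantees of size at least $1/n$, up to a factor $O(\log n)$ (Theorem 1). To that accuracy, three tasks are equivalent policy by policy: competing with a policy when it is optimal, competing with it under arbitrary rewards, and estimating value differences simultaneously.
2. We introduce a pessimistic learner that chains SWITCH estimates across thresholds (Theorem 2). With priors extracted from an arbitrary learner and three times the data, it matches that learner's worst-case guarantee up to a factor $O(\log n)$ and an additive $O(1/n)$. This holds for all context distributions and deterministic policies at once (Theorem 3).
3. We show that the logarithm in the characterization cannot be removed. We also show that, against stochastic policies, learning can be easier than evaluation by a factor of order $\sqrt n$ (Propositions 4 and 5).

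Several ingredients have precedents. Chaining was combined with PAC-Bayes bounds in [2, 1]. Our test problems are weighted versions of classification problems with a margin [14], and our bound on divergences from a mixture is of the kind used in [20]. Hopkins et al. [6] obtain agnostic learners by running a given learner on synthetic noiseless labelings, at a cost polynomial in the accuracy. Our main step is to feed the learner its own outputs as targets, at a sequence of noise levels matched to the SWITCH thresholds.

**Symbols and notations.** Contexts $x\in\mathcal X$ have distribution $\mathcal D_x$. Actions $a\in\mathcal A$ are drawn from a known logging policy $\mu(a|x)$, which may vanish. Both sets are finite, and no constant depends on their sizes. A reward distribution $\mathcal D(r|x,a)$ is any conditional distribution on $[0,1]$. Records $(x,a,r)$ are i.i.d.

We write $\Pi=\mathcal A^{\mathcal X}$ for the set of all deterministic policies and $v^\pi$ for the expected reward of $\pi$. For a distribution $q$ on $\Pi$, let $v^q=\mathbb E_{\pi\sim q}v^\pi$. A *learner* is any randomized map from the records to a policy $\hat\pi\in\Pi$. This includes learners with stochastic outputs, since a stochastic policy is a mixture of deterministic ones. The *regret against* $\pi$ is $v^\pi-\mathbb E v^{\hat\pi}$.

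Throughout, $n\ge2$, $J=\lceil\log_2 n\rceil$ and $\tau_j=2^j$. Other logarithms are natural unless a base is shown.

## 2 Main results

This section states and discusses the results. The appendices contain the complete proofs.

### 2.1 The limit of model-free off-policy learning

A deterministic policy that plays $a$ in context $x$ has importance weight $1/\mu(a|x)$ there. Clip this weight at $\tau_j$ and rescale it:

$$c_j(x,a)=\min\Big\{1,\frac1{\tau_j\,\mu(a|x)}\Big\}.$$

Each threshold gives a weighted disagreement distance between policies:

$$\delta_j(x;\pi,\pi')=\mathbf 1\big(\pi(x)\ne\pi'(x)\big)\big[c_j(x,\pi(x))+c_j(x,\pi'(x))\big],\qquad d_j(\pi,\pi')=\mathbb E_{\mathcal D_x}\delta_j(x;\pi,\pi').$$

Each $d_j$ is a weighted $\ell_1$ distance between action indicators, so it obeys the triangle inequality. Directly from the definitions,

$$\delta_j\le2,\qquad d_j\le 2d_{j+1},\qquad |v^\pi-v^{\pi'}|\le \tfrac12 d_0(\pi,\pi').\tag{1}$$

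Fix $\mathcal D_x$, $\mu$ and $n$. A *profile* is a function $U:\Pi\to[1/n,\infty]$ that is finite somewhere. In this subsection, procedures use $n$ records and may depend on $\mathcal D_x$, $\mu$ and $U$. Consider four properties of a profile.

- **Opt$(U)$.** Some learner has regret at most $U(\pi)$ against $\pi$, for every $\pi$ and every reward distribution under which $\pi$ is optimal.
- **All$(U)$.** Some learner has regret at most $U(\pi)$ against $\pi$, for every $\pi$ and every reward distribution.
- **Eval$(U)$.** There are estimates $\hat v(\pi)$ such that, for every reward distribution, with probability at least $1-1/n$,
$$\big|\hat v(\pi)-\hat v(\pi')-(v^\pi-v^{\pi'})\big|\le U(\pi)+U(\pi')\quad\text{for all }\pi,\pi'\in\Pi.$$
- **Pack$(U)$.** For every finite $u>0$ and every $j\in\{0,\dots,J\}$, any subset of $\{\pi:U(\pi)\le u\}$ whose pairwise $d_j$-distances exceed $u$ has at most $\exp(nu/\tau_j)$ elements.

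**Theorem 1 (Attainable guarantees).** *For every $\mathcal D_x$, $\mu$, $n\ge2$ and profile $U$,*

$$\begin{aligned}
\mathrm{Opt}(U)&\Rightarrow\mathrm{Pack}(168\,U), &\qquad \mathrm{Pack}(U)&\Rightarrow\mathrm{Eval}(42J\,U),\\
\mathrm{Eval}(U)&\Rightarrow\mathrm{All}(3U), &\qquad \mathrm{All}(U)&\Rightarrow\mathrm{Opt}(U).
\end{aligned}$$

*The third implication is achieved by the pessimistic rule $\hat\pi\in\arg\max_\pi\{\hat v(\pi)-U(\pi)\}$.*

The four properties are therefore equivalent up to a single factor $O(\log n)$. The packing condition involves neither rewards nor algorithms. It says that, at threshold $\tau$, a regret of $u$ can be promised to at most $\exp(nu/\tau)$ well-separated policies.

As a special case, take $U=u$ on a class $\Pi_0$ and $U=\infty$ elsewhere. Theorem 1 then gives the minimax regret of any class of deterministic policies, under any logging policy, up to $O(\log n)$ and the floor $1/n$. The learner may output policies outside the class. Nonconstant profiles cover guarantees that depend on coverage, on complexity or on distance from a baseline.

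The passage from Opt to Eval deserves emphasis. A learner only has to return one good policy, and Opt tests it only when the comparison policy is optimal. Its existence still implies simultaneous confidence intervals for all value differences, under all rewards, with nearly the same widths.

### 2.2 Adaptive learning with an auxiliary learner

We now drop the assumption that $\mathcal D_x$ is known. Let $\hat r:\mathcal X\times\mathcal A\to[0,1]$ be any fixed reward model. The SWITCH-DR score [18] of a policy on a record $(x,a,r)$, at threshold $\tau_j$, is

$$s_j(\pi;x,a,r)=\hat r(x,\pi(x))+\mathbf 1\big(a=\pi(x)\big)\,\mathbf 1\Big(\frac1{\mu(a|x)}\le\tau_j\Big)\,\frac{r-\hat r(x,a)}{\mu(a|x)}.$$

A pessimistic estimate of the improvement of $\pi$ over $\pi'$ is

$$\hat h_j(\pi,\pi')=\frac1n\sum_{i=1}^n\Big[s_j(\pi;x_i,a_i,r_i)-s_j(\pi';x_i,a_i,r_i)-2\delta_j(x_i;\pi,\pi')\Big].$$

A large threshold has little bias but supports few comparisons. A small threshold supports many comparisons but has more bias. We use all the thresholds, improving a policy in stages from the largest to the smallest.

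Given priors $Q_0,\dots,Q_J$ on $\Pi$, the *chained SWITCH learner* sets $q_{J+1}=Q_J$ and maximizes

$$S(q)=\sum_{j=0}^J\Big\{\mathbb E_{\pi\sim q_j,\ \pi'\sim q_{j+1}}\,\hat h_j(\pi,\pi')-\frac{33\tau_j}{n}\mathrm{KL}(q_j\|Q_j)\Big\}\tag{2}$$

over distributions $q_0,\dots,q_J$ on $\Pi$. The two policies in each expectation are independent. The learner outputs a draw from the maximizing $q_0$. It does not use $\mathcal D_x$.

Its guarantee involves the cost of describing $\pi$ approximately under each prior:

$$\varphi_j(\pi;Q)=\min_q\Big\{\mathbb E_{\pi'\sim q}\,d_j(\pi,\pi')+\frac{\tau_j}{n}\mathrm{KL}(q\|Q)\Big\}.\tag{3}$$

**Theorem 2.** *Suppose the priors are independent of the $n$ records. Conditionally on the priors, for every $\mathcal D_x$, every reward distribution and every $\pi\in\Pi$, the chained SWITCH learner satisfies*

$$v^\pi-\mathbb E v^{\hat\pi}\le42\sum_{j=0}^J\varphi_j(\pi;Q_j).$$

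Using several thresholds can improve a bound polynomially. Let $n\ge4$ be a square. Give half the context mass to one context with two candidate actions, each of propensity $n^{-1/2}$. Spread the other half over $\sqrt n$ contexts, each with two candidate actions of propensity $1/2$. Let $\Pi_0$ contain all combinations of the candidates.

Consider a single-threshold bound of the form $\tau_j\log|\Pi_0|/n+\mathbb E\,c_j(x,\pi(x))$, which is the worst-case form of the bound in [5] up to constants. In this example it is at least $1/2$ for every $j$. Now take every $Q_j$ uniform on $\Pi_0$. On each half of the contexts, let $q$ in (3) either copy $\pi$ or stay uniform. This gives

$$\varphi_j(\pi;Q_j)\le\min\{\tau_j/n,\ \sqrt n/\tau_j\}+\min\{\tau_j/\sqrt n,\ 2/\tau_j\},$$

so Theorem 2 yields regret $O(n^{-1/4})$ against every $\pi\in\Pi_0$.

**Automatic choice of the priors.** Any learner can supply suitable priors. For $\pi\in\Pi$ and $j\ge0$, let the *test problem* $T_j(\pi)$ have Bernoulli rewards with means

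$$\tfrac12+\tfrac14c_j(x,a)\quad\text{if }a=\pi(x),\qquad\qquad \tfrac12-\tfrac14c_j(x,a)\quad\text{otherwise.}$$

The policy $\pi$ is optimal in $T_j(\pi)$, and

$$v^\pi-v^{\pi'}=\tfrac14d_j(\pi,\pi')\quad\text{for all }\pi'\in\Pi.\tag{4}$$

Let $T_j(\varnothing)$ be the problem in which every action has mean $\frac12-\frac14c_j(x,a)$.

Let $\mathsf A$ be any learner for $n$ records. Take two independent batches $W_0,W_1$ of $n$ i.i.d. contexts each. To *run $\mathsf A$ on a level-$j$ problem*, use the contexts $W_{j\bmod 2}$, draw fresh actions from $\mu$ and fresh rewards from that problem, and give these records to $\mathsf A$. Conditionally on the two batches, define:

- $Q_{2J}$ is the law of the output of $\mathsf A$ run on $T_{2J}(\varnothing)$.
- For $j=2J-1,\dots,0$, draw $\pi'\sim Q_{j+1}$ and run $\mathsf A$ on $T_j(\pi')$. Then $Q_j$ is the law of the output.

Let $\mathsf B$ be the following learner for $3n$ records. It takes $W_0,W_1$ from the contexts of the first $2n$ records. It then applies chained SWITCH, with priors $Q_0,\dots,Q_J$, to the last $n$ records.

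**Theorem 3 (Chained SWITCH matches every learner).** *Let $\mathsf A$ be any learner, and let $e_j(\pi)$ be its regret against $\pi$ on $T_j(\pi)$ under the context distribution $\mathcal D_x$. For every $\mathcal D_x$, every $\pi\in\Pi$ and every reward distribution, the regret of $\mathsf B$ against $\pi$ is at most*

$$840\,\min\Big\{\sum_{j=0}^{2J}e_j(\pi),\ \ (J+1)\max_{0\le j\le 2J}e_j(\pi)\Big\}+\frac{84}{n}.$$

Nothing is assumed about $\mathsf A$. It may fit a reward model, act greedily, or be tailored to one context distribution. Whatever it guarantees on the $2J+1$ test problems for $\pi$ becomes, up to the stated loss, a guarantee against $\pi$ under all rewards. When the $e_j(\pi)$ decay geometrically away from their maximum, the first term of the minimum avoids the logarithm. If $\mathcal D_x$ is known, the batches can be simulated and $n$ records suffice.

The theorem also applies to binary classification on a finite domain. Take two actions and $\mu=1/2$. An example $(x,y)$ becomes a record by drawing $a$ uniformly and setting $r=\mathbf 1(a=y)$. The label can be recovered from the record, and value equals accuracy. The test problems are exactly those in which the labels of $\pi$ are flipped independently at a constant rate.

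Thus learning under arbitrary labels reduces to learning under random classification noise, for each classifier and each marginal, with the losses in Theorem 3. The priors depend on unlabeled data, so this is consistent with the known limitation of PAC-Bayes bounds with distribution-independent priors [11].

### 2.3 What cannot be improved

The packing condition can underestimate the regret by a factor of order $\log n$.

**Proposition 4.** *For every $n\ge16$ there are $\mathcal D_x$, $\mu$ and a profile $U$ such that $\mathrm{Pack}(U)$ holds, while $\mathrm{Opt}(CU)$ requires $C\ge\lfloor\log_{16}n\rfloor/64$.*

The equivalence of learning and evaluation also depends on the comparison policies being deterministic.

**Proposition 5.** *Take $2n$ equally likely contexts, two actions and $\mu=1/2$. For $0<\varepsilon\le1/2$, consider all stochastic policies with $\pi(1|x)\in\{\frac12-\varepsilon,\frac12+\varepsilon\}$ for every $x$. Some learner has regret at most $\frac32\varepsilon^2$ against all of them, under all rewards. For any estimator of their values, however, there are deterministic rewards under which, with probability at least $1/2$, some estimated difference is wrong by at least $\varepsilon$.*

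For $n\ge4$ and $\varepsilon=n^{-1/2}$, the gap between the two tasks has order $\sqrt n$.

## 3 Conclusion

For bounded rewards and a known logging policy, we characterized the attainable worst-case guarantees against deterministic policies, up to a logarithmic factor and an additive $1/n$. To that accuracy, learning is no easier than simultaneous evaluation of value differences. A single pessimistic algorithm built from SWITCH attains every such guarantee, with only its priors left to choose.

The results are statistical: computing the priors and maximizing (2) may take exponential time. They concern the worst case over rewards, so they do not describe the faster rates available under structured rewards or large gaps. We do not know whether the logarithm is needed between Opt and All, and the frontier for stochastic comparison policies remains open.

## References

[1] A. R. Asadi and E. Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. *JMLR*, 2020.

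[2] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

[3] H. Bastani, O. Bastani, and S. Chen. A hierarchy of policy learning problems. arXiv:2607.03385, 2026.

[4] Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285.

[5] G. Gabbianelli, G. Neu, and M. Papini. Importance-weighted offline learning done right. In *ALT*, 2024.

[6] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

[7] Y. Jin, Z. Ren, Z. Yang, and Z. Wang. Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900, 2022.

[8] W. M. Koolen. The Pareto regret frontier. In *NIPS*, 2013.

[9] T. Lattimore. The Pareto regret frontier for bandits. In *NIPS*, 2015.

[10] G. Li, C. Ma, and N. Srebro. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. In *NeurIPS*, 2022.

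[11] R. Livni and S. Moran. A limitation of the PAC-Bayes framework. In *NeurIPS*, 2020.

[12] B. London and T. Sandler. Bayesian counterfactual risk minimization. In *ICML*, 2019.

[13] C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 2022.

[14] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[15] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. In *NeurIPS*, 2021.

[16] O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. In *NeurIPS*, 2024.

[17] A. Swaminathan and T. Joachims. Batch learning from logged bandit feedback through counterfactual risk minimization. *JMLR*, 2015.

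[18] Y.-X. Wang, A. Agarwal, and M. Dudík. Optimal and adaptive off-policy evaluation in contextual bandits. In *ICML*, 2017.

[19] C. Xiao et al. On the optimality of batch policy optimization algorithms. In *ICML*, 2021.

[20] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

## A Preliminaries

We use the Gibbs variational formula. For a function $F$ and a distribution $Q$ on a finite set,

$$\log\mathbb E_Qe^F=\max_q\{\mathbb E_qF-\mathrm{KL}(q\|Q)\}.\tag{5}$$

It gives

$$\varphi_j(\pi;Q)=-\frac{\tau_j}n\log\mathbb E_{\pi'\sim Q}\exp\Big(-\frac n{\tau_j}d_j(\pi,\pi')\Big),\tag{6}$$

so $\varphi_j(\pi;Q)$ is convex in $Q$.

Since $e^y\le1+y+y^2$ for $y\le1$, any bounded random variable $Y\le1$ satisfies

$$\log\mathbb Ee^Y\le\mathbb EY+\mathbb EY^2.\tag{7}$$

For $0\le b\le1/4$, the KL divergence between the Bernoulli laws with means $\frac12+b$ and $\frac12-b$, in either order, is

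$$2b\log\frac{1+2b}{1-2b}\le\frac{8b^2}{1-2b}\le16b^2.\tag{8}$$

The next lemma shows that $d_j$ controls both the bias and the variance of a SWITCH comparison.

**Lemma 6.** *For one record, let $g=s_j(\pi;x,a,r)-s_j(\pi';x,a,r)$, and write $d=d_j(\pi,\pi')$. Then*

$$|g|\le2\tau_j,\qquad|\mathbb Eg-(v^\pi-v^{\pi'})|\le d,\qquad\mathbb Eg^2\le3\tau_jd.$$

*Proof.* Condition on $x$. If $\pi(x)=\pi'(x)$, then $g=0$ and this context contributes nothing. Suppose the two actions differ.

The model terms differ by at most $1$, and at most one weighted term is nonzero. Hence $|g|\le1+\tau_j\le2\tau_j$.

An action with weight at most $\tau_j$ is scored without bias. Any other action has bias at most $1$ and has $c_j=1$. The conditional bias is therefore at most $\delta_j$.

An action with weight at most $\tau_j$ satisfies $1/\mu(a|x)=\tau_jc_j(x,a)$, so $\mathbb E[g^2|x]\le2+2\tau_j\delta_j$. Also $c_j\ge1/\tau_j$, which gives $2\le\tau_j\delta_j$. Averaging over $x$ completes the proof. ∎

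## B Proof of Theorem 2

Condition on the priors. The function $S$ is continuous on the compact set where each $q_j$ is supported within the support of $Q_j$, and equals $-\infty$ elsewhere. Let $\hat q$ be a measurable choice of maximizer.

**One comparison.** Fix $j,\pi,\pi'$. Write $\Delta=v^\pi-v^{\pi'}$, $d=d_j(\pi,\pi')$ and $h=g-2\delta_j$. Lemma 6 and (1) give

$$\Delta-3d\le\mathbb Eh\le\Delta-d,\qquad\mathbb Eh^2\le2\mathbb Eg^2+8\mathbb E\delta_j^2\le22\tau_jd.\tag{9}$$

Take $\eta=1/(22\tau_j)$. Then $\eta h\le1$, and (7) yields

$$\log\mathbb Ee^{\eta h}\le\eta(\Delta-d)+\eta d=\eta\Delta.$$

By independence of the records,

$$\mathbb E\exp\Big(\frac n{22\tau_j}\big[\hat h_j(\pi,\pi')-(v^\pi-v^{\pi'})\big]\Big)\le1.\tag{10}$$

**The objective is pessimistic.** Put $Q_{J+1}=Q_J$. Let $Z_j$ be the average of the exponential in (10) over $(\pi,\pi')\sim Q_j\otimes Q_{j+1}$. Then $\mathbb E\log Z_j\le0$ by Jensen's inequality. By (5), for all $q$ simultaneously,

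$$\mathbb E_{q_j\otimes q_{j+1}}\hat h_j\le v^{q_j}-v^{q_{j+1}}+\frac{22\tau_j}n\Big[\mathrm{KL}(q_j\|Q_j)+\mathrm{KL}(q_{j+1}\|Q_{j+1})+\log Z_j\Big].$$

Sum over $j=0,\dots,J$. The values telescope, and the divergence at level $J+1$ is zero. The total coefficient of $\mathrm{KL}(q_j\|Q_j)$ is at most $22(\tau_j+\tau_j/2)/n=33\tau_j/n$. Therefore

$$S(q)\le v^{q_0}-v^{Q_J}+\sum_{j=0}^J\frac{22\tau_j}n\log Z_j\qquad\text{for all }q.$$

Consequently, for any nonrandom $q^*$,

$$\mathbb Ev^{\hat\pi}-v^{Q_J}\ge\mathbb ES(\hat q)\ge\mathbb ES(q^*).\tag{11}$$

**A chain for the comparison policy.** Fix $\pi$, and let $q_j^*$ attain $\varphi_j=\varphi_j(\pi;Q_j)$ in (3). Write $\varphi_j=D_j+k_j$, where $D_j$ is the distance term and $k_j$ is the scaled divergence term.

For $j<J$, the triangle inequality and (1) give

$$\mathbb E_{q_j^*\otimes q_{j+1}^*}\,d_j\le D_j+2D_{j+1}.$$

At the last level, $\tau_J\ge n$, so $nd_J/\tau_J\in[0,2]$. On this interval $e^{-y}\le1-y/3$. Formula (6) then implies $\mathbb E_{\pi'\sim Q_J}d_J(\pi,\pi')\le3\varphi_J$, and hence

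$$\mathbb E_{q_J^*\otimes Q_J}\,d_J\le D_J+3\varphi_J.$$

The lower bound in (9) now gives

$$\mathbb ES(q^*)\ge v^{q_0^*}-v^{Q_J}-9\sum_jD_j-9\varphi_J-33\sum_jk_j.$$

Finally, $v^\pi-v^{q_0^*}\le D_0/2$ by (1). Combining these bounds with (11),

$$v^\pi-\mathbb Ev^{\hat\pi}\le33\sum_j(D_j+k_j)+9\varphi_J\le42\sum_j\varphi_j.\qquad∎$$

## C Proof of Theorem 3

The following lemma is the central step, and it also gives the lower bound in Theorem 1. The priors in it do not depend on $\pi$.

**Lemma 7.** *For the priors constructed from $\mathsf A$ in Section 2.2, every $\pi\in\Pi$ and every $j\in\{0,\dots,2J\}$,*

$$\mathbb E_{W_0,W_1}\varphi_j(\pi;Q_j)\le4e_j(\pi)+16\sum_{i=j+1}^{2J}2^{j-i}e_i(\pi)+2^{j-2J}.$$

*Proof.* Fix $\pi$ and abbreviate $e_j=e_j(\pi)$. First condition on both batches.

Let $P_{j,\pi'}$ be the law of the synthetic records generated from $T_j(\pi')$. Let $q_j$ be the law of the output of $\mathsf A$ under $P_{j,\pi}$, and put $K_j=\mathrm{KL}(q_j\|Q_j)$. The distribution $q_j$ depends only on the batch $W_{j\bmod2}$.

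At a context $x$, the problems $T_j(\pi)$ and $T_j(\pi')$ differ only if $\pi(x)\ne\pi'(x)$, and then only at these two actions. By (8), each such action contributes at most $\mu(a|x)c_j(x,a)^2\le c_j(x,a)/\tau_j$ to the divergence. Thus, counting contexts with multiplicity,

$$\mathrm{KL}(P_{j,\pi}\|P_{j,\pi'})\le\frac1{\tau_j}\sum_{x\in W_{j\bmod2}}\delta_j(x;\pi,\pi').\tag{12}$$

Similarly, $T_{2J}(\pi)$ and $T_{2J}(\varnothing)$ differ at one action per context. Data processing gives

$$K_{2J}\le n/\tau_{2J}.\tag{13}$$

For $j<2J$, consider two joint laws of a policy $\pi'$ and a set of records.

- In the first, $\pi'\sim q_{j+1}$ and the records are drawn independently from $P_{j,\pi}$.
- In the second, $\pi'\sim Q_{j+1}$ and the records are drawn from $P_{j,\pi'}$.

Applying $\mathsf A$ to the records produces $q_j$ under the first law and $Q_j$ under the second. Data processing and the chain rule give

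$$K_j\le K_{j+1}+\mathbb E_{\pi'\sim q_{j+1}}\mathrm{KL}(P_{j,\pi}\|P_{j,\pi'}).\tag{14}$$

Now average over the batches. By (4),

$$\mathbb E\,\mathbb E_{\pi'\sim q_j}d_j(\pi,\pi')=4e_j.\tag{15}$$

The distribution $q_{j+1}$ is independent of $W_{j\bmod2}$, because it uses the other batch. By (12), (1) and (15), the last term of (14) therefore has expectation at most

$$\frac n{\tau_j}\,\mathbb E\,\mathbb E_{\pi'\sim q_{j+1}}d_j(\pi,\pi')\le\frac n{\tau_j}\cdot8e_{j+1}.$$

Set $k_j=(\tau_j/n)\,\mathbb EK_j$. Since $\tau_{j+1}=2\tau_j$, inequalities (13) and (14) become

$$k_{2J}\le1,\qquad k_j\le\tfrac12k_{j+1}+8e_{j+1}.$$

Iterating gives $k_j\le2^{j-2J}+16\sum_{i=j+1}^{2J}2^{j-i}e_i$. Using $q_j$ in (3) gives $\mathbb E\varphi_j(\pi;Q_j)\le4e_j+k_j$, which proves the lemma. ∎

To prove Theorem 3, sum Lemma 7 over $j=0,\dots,J$. Each $e_i$ receives total weight at most $4+16=20$. Alternatively, for each $j$ the terms involving the $e_i$ total at most $20\max_ie_i$. The remaining terms sum to at most $2^{1-J}\le2/n$. Hence

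$$\mathbb E\sum_{j=0}^J\varphi_j(\pi;Q_j)\le20\min\Big\{\sum_{i=0}^{2J}e_i,\ (J+1)\max_ie_i\Big\}+\frac2n.$$

The priors are independent of the last $n$ records. Apply Theorem 2 conditionally on the batches, and then average. ∎

## D Proof of Theorem 1

**Opt$(U)$ implies Pack$(168U)$.** Let $\mathsf A$ witness Opt$(U)$. Since $\pi$ is optimal in every $T_j(\pi)$, we have $e_j(\pi)\le U(\pi)$. Let $\bar Q_j=\mathbb E_{W_0,W_1}Q_j$. By convexity and Lemma 7, for all $j\le J$ and all $\pi$,

$$\varphi_j(\pi;\bar Q_j)\le20U(\pi)+2^{-J}\le21U(\pi).$$

Fix $j\le J$ and $u>0$, and put $y=nu/(8\tau_j)$. Suppose $168U(\pi)\le u$, so that $\varphi_j(\pi;\bar Q_j)\le u/8$. Let $m$ be the $\bar Q_j$-mass of the closed $d_j$-ball of radius $u/2$ around $\pi$. By (6),

$$e^{-y}\le m+(1-m)e^{-4y},\qquad\text{so}\qquad m\ge e^{-y}\,\frac{1-e^{-3y}}{1-e^{-4y}}\ge\tfrac34e^{-y}.$$

The last step uses the concavity of $t\mapsto1-e^{-t}$.

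If $N$ such policies have pairwise distances greater than $u$, their balls are disjoint, so $N\le\frac43e^y$. If $N\ge2$, this forces $e^y\ge3/2$, and therefore $N\le e^{2y}\le\exp(nu/\tau_j)$. The case $N\le1$ is trivial.

**Pack$(U)$ implies Eval$(42JU)$.** Let $\pi^\circ$ minimize $U$. It suffices to construct estimates such that, with probability at least $1-1/n$,

$$|\hat v(\pi)-(v^\pi-v^{\pi^\circ})|\le42J\,U(\pi)\qquad\text{for all }\pi.\tag{16}$$

If $U(\pi)>2^{J-1}/n$, set $\hat v(\pi)=0$. Then (16) holds for $\pi$, because $2^{J-1}/n\ge1/2$.

Assign every other policy to the smallest $i\in\{0,\dots,J-1\}$ with $U(\pi)\le2^i/n$. Fix an index $i$ to which some policy is assigned, and write $u=2^i/n$. The assigned policies satisfy $u\le2U(\pi)$.

For $j=0,\dots,i+1$, let $N_j$ be a maximal subset of $\{U\le u\}$ that contains $\pi^\circ$ and has pairwise $d_j$-distances greater than $u$. By Pack$(U)$,

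$$|N_j|\le\exp(2^{i-j}).$$

In particular $N_{i+1}=\{\pi^\circ\}$, since $e^{1/2}<2$. By maximality, each assigned policy $\pi$ has some $\pi_j\in N_j$ with $d_j(\pi,\pi_j)\le u$. Call $(\pi_j,\pi_{j+1})$ a *link* at level $j$. By (1), it satisfies $d_j(\pi_j,\pi_{j+1})\le3u$.

Let $\hat g_j(\pi_j,\pi_{j+1})$ be the sample mean of $s_j(\pi_j;\cdot)-s_j(\pi_{j+1};\cdot)$, and define

$$\hat v(\pi)=\sum_{j=0}^i\hat g_j(\pi_j,\pi_{j+1}).$$

For one link, apply (7) to $\pm g/(2\tau_j)$. Lemma 6 and Markov's inequality give, for every $t>0$,

$$\mathbb P\Big(|\hat g_j-\mathbb E\hat g_j|>\frac92u+\frac{2\tau_jt}n\Big)\le2e^{-t}.$$

There are at most $\exp(2^{i-j+1})$ links at level $j$, and at most $J^2$ pairs $(i,j)$. Take $t=2^{i-j+1}+t_0$ with $t_0=\log(2nJ^2)$. By a union bound, with probability at least $1-1/n$, every link satisfies

$$|\hat g_j-\mathbb E\hat g_j|\le\frac{17}2u+\frac{2\tau_jt_0}n.$$

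Each link has bias at most $3u$, and $|v^\pi-v^{\pi_0}|\le u/2$. A chain has at most $J$ links, and $\sum_{j\le i}2\tau_j/n\le4u$. Hence the left side of (16) is at most

$$\frac u2+\frac{23}2Ju+4ut_0.$$

Finally, $t_0\le(J+1)\log2+2J/e\le2.2J$. The error is therefore at most $21Ju\le42J\,U(\pi)$.

**Eval$(U)$ implies All$(3U)$.** Let $\hat\pi$ maximize $\hat v-U$. Fix $\pi$ with $U(\pi)<\infty$. On the event in Eval$(U)$,

$$v^\pi-v^{\hat\pi}\le\hat v(\pi)-\hat v(\hat\pi)+U(\pi)+U(\hat\pi)\le2U(\pi).$$

The complementary event adds at most $1/n\le U(\pi)$ to the expected regret.

**All$(U)$ implies Opt$(U)$.** This is immediate from the definitions. ∎

## E Proofs for Section 2.3

**Proof of Proposition 4.** Take two actions, $\mu=1/2$ and $L=\lfloor\log_{16}n\rfloor$. For $\ell=1,\dots,L$, let block $\ell$ consist of $4^\ell$ contexts of mass $16^{-\ell}$ each. Put the remaining mass on one more context $x_0$. Let $\Pi_0$ be the set of policies that play action $0$ at $x_0$. Set $U=4/\sqrt n$ on $\Pi_0$ and $U=\infty$ elsewhere.

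To verify Pack$(U)$, fix $j$ and $u\ge4/\sqrt n$. Let $m\ge0$ be the smallest integer with $4^m\ge\sqrt n/\tau_j$. Since $c_j\le2/\tau_j$, two policies in $\Pi_0$ that agree on all blocks $\ell\le m$ are at distance at most

$$\frac4{\tau_j}\cdot\frac{4^{-m}}3\le\frac4{3\sqrt n}\le u.$$

A set with pairwise distances greater than $u$ therefore has at most one element if $m=0$. If $m\ge1$, the logarithm of its size is at most

$$\tfrac43\,4^m\log2\le4^m<4\sqrt n/\tau_j\le nu/\tau_j.$$

For the lower bound, draw $\pi$ uniformly from $\Pi_0$. At a block context $x$ of mass $p_x$, let $b_x=1/(8\sqrt{np_x})\le1/8$. Give action $\pi(x)$ a Bernoulli reward with mean $\frac12+b_x$, and the other action one with mean $\frac12-b_x$. At $x_0$, give action $0$ reward $1$ and action $1$ reward $0$. Then $\pi$ is optimal.

By (8), two problems that differ only in $\pi(x)$ give laws of the $n$ records with divergence at most $16np_xb_x^2=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. Every learner therefore chooses the wrong action at $x$ with probability at least $1/4$, and each such error costs $2p_xb_x$. The average regret is at least

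$$\frac1{16}\sum_{x\ne x_0}\sqrt{p_x/n}=\frac L{16\sqrt n}.$$

Thus Opt$(CU)$ requires $4C\ge L/16$. ∎

**Proof of Proposition 5.** At a context absent from the log, the learner plays uniformly. At any other context it takes the first record $(a,r)$ there. It plays $a$ with probability $r$, and the other action otherwise.

Let $\Delta(x)$ be the mean reward of action $1$ minus that of action $0$. Each context appears with probability $p=1-(1-\frac1{2n})^n\ge1/3$. Averaged over the log, the learner plays action $1$ with probability $\frac12+\frac12p\Delta(x)$. Its regret against any of the stated policies is at most

$$\mathbb E_x\Big[\varepsilon|\Delta(x)|-\tfrac16\Delta(x)^2\Big]\le\tfrac32\varepsilon^2.$$

For evaluation, draw $\omega$ uniformly from $\{-1,1\}^{\mathcal X}$. Give action $1$ reward $\mathbf 1(\omega_x=1)$ and action $0$ reward $\mathbf 1(\omega_x=-1)$. Define $\pi_\omega(1|x)=\frac12+\varepsilon\omega_x$.

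At least $n$ of the $2n$ contexts are absent from the log. Let $\omega'$ be $\omega$ with its signs reversed on those contexts. Given the log, $\omega$ and $\omega'$ are equally likely. The difference $v^{\pi_\omega}-v^{\pi_{\omega'}}$ is at least $\varepsilon$ under the rewards $\omega$, and at most $-\varepsilon$ under the rewards $\omega'$.

No single estimate has error less than $\varepsilon$ in both cases. With probability at least $1/2$ over $\omega$, the log and the estimator's randomness, some estimated difference is therefore wrong by at least $\varepsilon$. The same then holds for at least one fixed $\omega$. ∎
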